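# A Short Proof of Local Convergence of the Sequential Quadratic Method for Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sequential Quadratic-Quadratic Method (SQQM) seeks a saddle point of a nonlinear zero-sum differential game by solving a sequence of linear-quadratic games. Tanikawa, Mukai and Xu proved that it converges locally when the subproblems are solvable and the optimality system is smooth with a boundedly invertible derivative. They obtained a linear rate and, for a sufficiently small initial residual, an explicit quadratic error bound. In this paper we give a short proof of both theorems. An SQQM step is a Newton step followed by recomputation of the state and the adjoint, and near the solution the recomputation moves a point by at most a constant times its residual. No other estimate on the differential equations is needed. Under the original hypotheses, the proof gives the quadratic bound with the original constants and without its denominator. For the linear rate, one continuous derivative of the optimality system is enough smoothness.

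**Keywords:** differential games, saddle points, Newton's method, quadratic convergence.

## 1 Introduction

In [8], Mukai et al. introduced the SQQM for nonlinear zero-sum differential games. At each step the dynamics is linearized, its second-order terms are transferred to the payoff by means of the adjoint function, and the resulting linear-quadratic game is solved. Its solution corrects the control, after which the state and adjoint equations are integrated again. Because of this last operation, the SQQM differs from Newton's method for the full optimality system.

Tanikawa, Mukai and Xu [12] proved local linear convergence (their Theorem 4.2) and quadratic convergence with an explicit bound (their Theorem 4.3). They compare the two methods through second-order expansions of the state and adjoint equations, and then treat the SQQM as a perturbed contraction. For the end of the quadratic proof they refer to Kantorovich and Akilov [6].

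Another known approach regards such an iteration as Newton's method in the control alone. See Dunn and Bertsekas [3] and Hinze and Kunisch [5] for optimal control, Di and Lamperski [2] for discrete-time games, and Feng and Zhang [4] for a recent continuous-time analysis with one player. On that route one must compute the second derivative of the payoff with respect to the control, prove that it is Lipschitz continuous, and bound its inverse. The resulting constants belong to the reduced problem and are not those of [12].

The aim of this paper is to prove both theorems of [12] from one first-order estimate,
$$\|P(z)-z\|\le K\|F(z)\|\qquad\text{for $z$ near the solution},$$
where $F$ is the residual of the optimality system and $P$ recomputes the state and the adjoint. We neither expand nor differentiate $P$, and we use no fixed point theorem or Cauchy sequence argument. The tools are the first-order necessary condition, the Gronwall–Bellman inequality and Taylor's formula.

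The general devices in the proof have earlier sources. The observation that a Lipschitz restoration after a Newton step preserves fast convergence appears, for Euclidean spaces, in Lewis and Wylie [7, Corollary 3.5]. It is the closest precedent for our Theorem 4.1, and the smoothing step in Ulbrich [13] works similarly. Bounding a distance by a residual through short damped Newton steps is an idea of Polyak [10]; see also Polyak and Tremba [11]. The residual recursion in Theorem 4.3 goes back to Mysovskikh [9] and is also used in [12]. Our contribution is the short derivation of the results of [12], constants included, from the estimate above.

Section 2 describes the game and the method. Section 3 factors the SQQM step and proves the estimate. Section 4 proves the two convergence theorems.

## 2 Problem formulation and the SQQM

Let $U$ be the space of continuous controls $u=(u^B,u^R):[t_0,t_f]\to\mathbf R^m$. The dynamics and the payoff are
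$$\dot x=f(x,u),\qquad x(t_0)=\bar x\in\mathbf R^n,\tag{1}$$
$$J(u)=\int_{t_0}^{t_f}g(x,u)\,dt+g_f(x(t_f)),$$
where $f$, $g$ and $g_f$ are of class $C^2$. The player choosing $u^B$ minimizes $J$, and the player choosing $u^R$ maximizes it. As in [12], we suppose that (1) has a unique solution $x[u]$ on $[t_0,t_f]$ for each $u\in U$.

A prime denotes transposition. Put $H(x,u,\lambda)=g(x,u)+\lambda'f(x,u)$, and let $\lambda[u]$ be the solution of the linear equation
$$\dot\lambda=-H_x(x[u],u,\lambda)',\qquad \lambda(t_f)=(g_f)_x(x[u](t_f))'.\tag{2}$$

We use the classical necessary condition [1, Section 9.3]: every local saddle point $u$ satisfies
$$H_u(x[u],u,\lambda[u])=0\quad\text{on }[t_0,t_f].\tag{3}$$
Indeed, a variation $v$ of the control produces the state variation $y$ given by $\dot y=f_xy+f_uv$, $y(t_0)=0$. Since $\frac{d}{dt}(\lambda'y)=-g_xy+\lambda'f_uv$, the first variation of $J$ is $\int H_uv\,dt$. It vanishes for all variations of either player, which gives (3). The same argument applies when the data depend continuously on $t$.

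Fix a local saddle point $u^*$ and write $z^*=(x^*,u^*,\lambda^*)=(x[u^*],u^*,\lambda[u^*])$.

The SQQM starts from a control $u_0$. Its $i$-th iterate is
$$\zeta_i=(x_i,u_i,\lambda_i)=(x[u_i],u_i,\lambda[u_i]).$$
With $\chi=(x,u)$ and $\delta\chi=(\delta x,\delta u)$, the subproblem at $\zeta_i$ is, up to an additive constant,
$$\begin{aligned}
\min_{\delta u^B}\max_{\delta u^R}\ &\int_{t_0}^{t_f}\Big(g_\chi\delta\chi+\tfrac12\delta\chi'H_{\chi\chi}\delta\chi\Big)dt+(g_f)_x\delta x(t_f)+\tfrac12\delta x(t_f)'(g_f)_{xx}\delta x(t_f)\\
\text{subject to }\ &\tfrac{d}{dt}\delta x=f_\chi\delta\chi,\qquad \delta x(t_0)=0,
\end{aligned}\tag{4}$$
where all coefficients are evaluated along $\zeta_i$. The following part of Assumption 3 of [12] makes the method well defined, and it is in force throughout.

**Assumption 1** At each iterate, subproblem (4) has a local saddle point $\delta u_i\in U$.

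The next control is $u_{i+1}=u_i+\delta u_i$. Assumptions 1 and 2 of [12] will not be needed.

## 3 Preliminaries for the convergence proofs

For $z=(x,u,\lambda)\in C^1[t_0,t_f]\times U\times C^1[t_0,t_f]$, the residual of (1)–(3) is
$$F(z)=\begin{bmatrix}\dot x-f(x,u)\\ \dot\lambda+H_x(x,u,\lambda)'\\ x(t_0)-\bar x\\ \lambda(t_f)-(g_f)_x(x(t_f))'\\ H_u(x,u,\lambda)'\end{bmatrix}.$$
We denote its rows by $F_1,\dots,F_5$. Note that $F(z^*)=0$.

Let $|\cdot|$ be the $\ell^1$ norm of a vector, and let $\|y\|_\infty=\sum_j\sup_t|y^{(j)}(t)|$ for a function $y$. The norm of $F(z)$ is the sum of the norms of its rows, and
$$\|z\|=\|x\|_\infty+\|\dot x\|_\infty+\|u\|_\infty+\|\lambda\|_\infty+\|\dot\lambda\|_\infty.$$
The derivatives must be counted for $F$ to be Lipschitz continuous, as [12] assumes. Any equivalent norms would serve equally well. The Fréchet derivative $\mathcal DF$ is obtained by linearizing each row.

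Define the recomputation map $P$ and, where $\mathcal DF(z)$ is invertible, the Newton map $T$ by
$$P(x,u,\lambda)=(x[u],u,\lambda[u]),\qquad T(z)=z-\{\mathcal DF(z)\}^{-1}F(z).$$
We first verify the usual identification of the subproblem with a Newton step (compare [12, Proposition 3.1]).

**Proposition 3.1** *If $\mathcal DF(\zeta_i)$ is invertible, then $\zeta_{i+1}=P(T(\zeta_i))$.*

**Proof:** Let $\delta x$ be the state of (4) for the control $\delta u=\delta u_i$, and write the corresponding adjoint function as $\lambda_i+\delta\lambda$. Apply (1)–(3) to the game (4), and use $\dot x_i=f$ and $x_i(t_0)=\bar x$. This gives
$$\begin{aligned}
\tfrac{d}{dt}(x_i+\delta x)-f-f_\chi\delta\chi&=0,\\
\tfrac{d}{dt}(\lambda_i+\delta\lambda)+H_x'+H_{x\chi}\delta\chi+f_x'\delta\lambda&=0,\\
(x_i+\delta x)(t_0)-\bar x&=0,\\
(\lambda_i+\delta\lambda)(t_f)-(g_f)_x'-(g_f)_{xx}\delta x(t_f)&=0,\\
H_u'+H_{u\chi}\delta\chi+f_u'\delta\lambda&=0.
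\end{aligned}$$
These are the five rows of $F(\zeta_i)+\mathcal DF(\zeta_i)(\delta x,\delta u_i,\delta\lambda)=0$. Hence the control component of $T(\zeta_i)$ is $u_i+\delta u_i=u_{i+1}$, and $P$ depends only on this component. ∎

The next lemma is our only estimate on the differential equations.

**Lemma 3.2** *There are a neighborhood $V$ of $z^*$ and a constant $K$ such that*
$$\|P(z)-z\|\le K\|F(z)\|\qquad(z\in V).\tag{5}$$

**Proof:** Take a closed ball in $\mathbf R^{2n+m}$ containing all points within distance $2$ of the curve $z^*(t)$. On this ball, let $C$ bound the operator norm of $f_x'$ and the Lipschitz constants of $f$, $H_x'$ and $(g_f)_x'$. Put $G=(1+t_f-t_0)e^{C(t_f-t_0)}$. We use the Gronwall–Bellman inequality in the following form: if $|\dot y|\le C|y|+a$ on a subinterval of $[t_0,t_f]$ and $|y|\le a$ at one of its endpoints, then $|y|\le Ga$ on that subinterval.

Let $V=\{z:\|z-z^*\|<1,\ G\|F(z)\|<1\}$. For $z=(x,u,\lambda)\in V$, put
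$$\varepsilon=\|F(z)\|,\qquad y=x[u]-x,\qquad \mu=\lambda[u]-\lambda.$$
Then
$$\dot y=f(x[u],u)-f(x,u)-F_1(z),\qquad y(t_0)=-F_3(z).$$
Thus $|y(t_0)|\le\varepsilon<1$, and $|\dot y|\le C|y|+\varepsilon$ as long as $|y|\le1$. Up to any first time at which $|y|=1$, we would have $|y|\le G\varepsilon<1$. So there is no such time, and $|y|\le G\varepsilon$ on $[t_0,t_f]$.

Next,
$$\begin{aligned}
\dot\mu&=-f_x(x[u],u)'\mu-\{H_x(x[u],u,\lambda)-H_x(x,u,\lambda)\}'-F_2(z),\\
\mu(t_f)&=\{(g_f)_x(x[u](t_f))-(g_f)_x(x(t_f))\}'-F_4(z).
\end{aligned}$$
With $a=(CG+1)\varepsilon$, we get $|\dot\mu|\le C|\mu|+a$ and $|\mu(t_f)|\le a$, and so $|\mu|\le Ga$. The two differential inequalities now bound $|\dot y|$ and $|\dot\mu|$ by fixed multiples of $\varepsilon$ as well. Since $P(z)-z=(y,0,\mu)$, this proves (5). ∎

## 4 Local convergence of the SQQM

We treat the linear rate first and the explicit quadratic bound afterwards. The following condition is Assumption 4 of [12].

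**Assumption 2** On a convex neighborhood $D_0$ of $z^*$, the operator $F$ is of class $C^1$ and has Lipschitz constant $K_0$, and $\mathcal DF(z)$ has an inverse of norm at most $M_0$.

For $z\in D_0$, the equality $F(z^*)=0$ gives
$$T(z)-z^*=\{\mathcal DF(z)\}^{-1}\int_0^1\big[\mathcal DF(z)-\mathcal DF(z^*+s(z-z^*))\big](z-z^*)\,ds.$$
Therefore
$$\|T(z)-z^*\|\le\omega(z)\|z-z^*\|,\qquad \omega(z):=M_0\int_0^1\|\mathcal DF(z)-\mathcal DF(z^*+s(z-z^*))\|\,ds,\tag{6}$$
and $\omega(z)\to0$ as $z\to z^*$.

**Theorem 4.1 (Linear convergence)** *Let Assumptions 1 and 2 hold. For every $\beta\in(0,1)$ there is a ball $W$ centered at $z^*$ such that $\zeta_0\in W$ implies*
$$\|\zeta_{i+1}-z^*\|\le\beta\|\zeta_i-z^*\|\qquad(i\ge0).$$

**Proof:** Put $K_1=1+KK_0$. By Lemma 3.2,
$$\|P(w)-z^*\|\le K\|F(w)\|+\|w-z^*\|\le K_1\|w-z^*\|\qquad(w\in V\cap D_0).\tag{7}$$
Choose $W\subset V\cap D_0$ so that $K_1\omega\le\beta$ on $W$. If $\zeta_i\in W$, then $T(\zeta_i)\in W$ by (6). Proposition 3.1, (7) and (6) then give
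$$\|\zeta_{i+1}-z^*\|\le K_1\omega(\zeta_i)\|\zeta_i-z^*\|\le\beta\|\zeta_i-z^*\|.\tag{8}$$
In particular $\zeta_{i+1}\in W$, and the theorem follows by induction. ∎

Taking $w=(x^*,u_0,\lambda^*)$ in (7) shows that $\zeta_0\in W$ whenever $u_0$ is uniformly close enough to $u^*$. Moreover, if $F$ is of class $C^2$ with $\|\mathcal D^2F\|\le L$ on $W$, then $\omega(z)\le\frac12M_0L\|z-z^*\|$ there. In that case (8) already gives the quadratic rate
$$\|\zeta_{i+1}-z^*\|\le\tfrac12K_1M_0L\,\|\zeta_i-z^*\|^2.$$

It remains to obtain the explicit bound of [12], with its constants and its set of starting points. We work on any set $D$ of the following kind.

**Assumption 3** The set $D\subset D_0$ is convex and contains the ball $\{z:\|z-z^*\|<\xi\}$, where $\xi>0$. On $D$, the operator $F$ is of class $C^2$ with $\|\mathcal DF\|\le M_2$ and $\|\mathcal D^2F\|\le L$. Also $T(D)\subset D$, and there is $\alpha\in(0,1)$ such that $\|T(z)-z^*\|\le\alpha\|z-z^*\|$ on $D$.

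If $F$ is of class $C^2$ near $z^*$, then by (6) every sufficiently small ball centered at $z^*$ is such a set.

For $z\in D$, the triangle inequality and the definition of $T$ give
$$(1-\alpha)\|z-z^*\|\le\|T(z)-z\|\le M_0\|F(z)\|.\tag{9}$$
For $0\le s\le1$, the point $z_s=z+s(T(z)-z)$ lies in $D$, and $F(z)+\mathcal DF(z)(z_s-z)=(1-s)F(z)$. Hence Taylor's formula gives
$$\|F(z_s)\|\le(1-s)\|F(z)\|+\tfrac12Ls^2\|T(z)-z\|^2.\tag{10}$$

The bound of [12] involves two further constants $R$ and $\rho_0>0$, with the property
$$\|\zeta_{i+1}-T(\zeta_i)\|\le R\|T(\zeta_i)-\zeta_i\|^2\quad\text{if }\zeta_i\in D\text{ and }\|T(\zeta_i)-\zeta_i\|\le\rho_0.\tag{11}$$
Such constants exist and can be chosen independently of the sequence. Indeed, the conditions in (11) together with (9) give $\|T(\zeta_i)-z^*\|\le\alpha\rho_0/(1-\alpha)$, so $T(\zeta_i)\in V$ when $\rho_0$ is small. Then (5) at the point $T(\zeta_i)$, followed by (10) with $s=1$, yields (11) with $R=KL/2$. In what follows, $(R,\rho_0)$ may be any pair satisfying (11).

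**Lemma 4.2 (Error bound)** *Under Assumptions 2 and 3, $\|z-z^*\|\le M_0\|F(z)\|$ for all $z\in D$.*

**Proof:** Fix $\eta>0$ and put $\Omega=\{z\in D:\|F(z)\|\le\eta\}$. Let $\kappa\ge0$ be the least constant such that $\|z-z^*\|\le\kappa\|F(z)\|$ on $\Omega$. It is finite by (9).

Put $b=\frac12LM_0^2\eta$, and take $s\in(0,1]$ with $bs<1$. For $z\in\Omega$, (9) and (10) give $\|F(z_s)\|\le(1-s+bs^2)\|F(z)\|$. Thus $z_s\in\Omega$, and
$$\|z-z^*\|\le\|z-z_s\|+\|z_s-z^*\|\le\{sM_0+\kappa(1-s+bs^2)\}\|F(z)\|.$$
By minimality, $\kappa$ is at most the expression in braces, that is, $\kappa(1-bs)\le M_0$. Letting $s\to0$ gives $\kappa\le M_0$. Since $\eta$ was arbitrary, the lemma follows. ∎

**Theorem 4.3 (Quadratic convergence)** *Let Assumptions 1–3 hold, let $(R,\rho_0)$ satisfy (11), and let $B\ge M_0$. Suppose that $\zeta_0\in D$, $\|F(\zeta_0)\|\le\eta$, and*
$$h:=(L+2M_2R)B^2\eta<2,\qquad B\eta<\xi,\qquad B\eta\le\rho_0.$$
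*Then all iterates lie in $D$, they converge to $z^*$, and*
$$\|\zeta_i-z^*\|\le B\eta\,(h/2)^{2^i-1}\qquad(i\ge0).\tag{12}$$

**Proof:** Put $\eta_i=\eta(h/2)^{2^i-1}$, so that $\eta_i\le\eta_0=\eta$ and $\eta_{i+1}=(\frac12L+M_2R)B^2\eta_i^2$. By Lemma 4.2, it suffices to prove that
$$\zeta_i\in D\quad\text{and}\quad\|F(\zeta_i)\|\le\eta_i$$
for every $i$. This holds for $i=0$.

Assume it for $i$, and put $w=T(\zeta_i)\in D$. By (9), $\|w-\zeta_i\|\le B\eta_i\le\rho_0$. Hence (10) with $s=1$ and (11) give
$$\|F(w)\|+M_2\|\zeta_{i+1}-w\|\le(\tfrac12L+M_2R)B^2\eta_i^2=\eta_{i+1}.\tag{13}$$
We have $BM_2\ge\|\{\mathcal DF(z^*)\}^{-1}\|\,\|\mathcal DF(z^*)\|\ge1$. So Lemma 4.2 and (13) imply
$$\|\zeta_{i+1}-z^*\|\le B\|F(w)\|+\|\zeta_{i+1}-w\|\le B\eta_{i+1}<\xi.$$
Thus $\zeta_{i+1}\in D$. Since $F$ has Lipschitz constant $M_2$ on the convex set $D$, the left side of (13) is at least $\|F(\zeta_{i+1})\|$. This completes the induction. ∎

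**Remark 4.4 (The theorems of [12])** Theorem 4.1 contains Theorem 4.2 of [12], and it does not use Assumption 5 of that paper.

To recover Theorem 4.3 of [12], take for $D$ its set $D_2$. This is a convex set containing the ball of radius $\xi$ about $z^*$, on which $F$ is of class $C^2$ and $T$ is a contraction mapping, that is, a self-map with Lipschitz constant $\alpha<1$. Since $T(z^*)=z^*$, Assumption 3 holds with the constants $L$ and $M_2$ of that theorem. The constants $R$ and $\rho_0$ of [12] are required to satisfy its inequality (38), which includes (11). Its constant $B=M_0/(1-\tau\alpha)$, where $0<\tau\alpha<1$, is at least $M_0$.

The conditions $\zeta_0\in D_2$, $\|F(\zeta_0)\|\le\eta$, $h<2$ and $B\eta\le\rho_0$ are the same as ours. The remaining condition of [12],
$$B\eta\sum_{k=0}^\infty(h/2)^{2^k-1}<\xi,$$
implies $B\eta<\xi$. Therefore (12) applies, and it implies the bound stated in [12]:
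$$\|\zeta_i-z^*\|\le\frac{B\eta\,(h/2)^{2^i-1}}{1-(h/2)^{2^i}}.$$
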